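# How Many Imputations Is an Approximately Certain Model Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

An approximately certain model has nearly minimal training loss on every repair of an incomplete dataset, so it lets a user skip imputation. We ask whether imputation could have produced an equally good model, and how many imputed datasets this takes. When missing values range over intervals, one imputed dataset can be arbitrarily worse, and so can every average of models trained on imputed datasets. However, training once on $m$ suitably chosen repairs, stacked together, nearly matches the best approximately certain model. For linear SVM, the worst-case excess loss grows by a factor of at most $m/(m-1)$, and this factor is optimal for every $m\ge2$. We prove the factors $1+1/(2(m-1))$ for linear regression and $m/(m-2)$ for logistic regression. None of these bounds depends on the number of examples, features or missing values, or on the widths of the intervals.

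## 1 Introduction

The usual way to learn from incomplete data is to fill in the missing values and train on the resulting *repair*. Multiple imputation builds several repairs. It then either averages the models trained on them [5] or trains one model on all of them stacked together [6].

Zhen et al. [1] proposed an alternative. They call a model an *approximately certain model* (ACM) with threshold $e$ if its training loss is within $e$ of the minimum on every repair. A user who has an ACM with a small threshold does not need to clean the data. Later work selects examples whose cleaning produces an ACM [2] and certifies the threshold of a given model [3].

This line of work presents an ACM as a cheaper substitute for imputation. However, its definition does not require it to be the model of any repair, so it might be better than anything imputation can deliver. Standard convexity arguments show that the best ACM minimizes a weighted loss over $d+1$ repairs, where $d$ is the number of features. They do not say what one, two or five repairs can achieve.

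In this paper, we compare the best ACM with the best model that $m$ repairs can produce. We make the following contributions.

- We define pooled models and the price of pooling, and reduce bounds on this price to a condition on a single example (Section 3).
- For linear regression, we prove that the price of $m\ge 2$ repairs lies between $1+\frac1{4m(m-1)}$ and $1+\frac1{2(m-1)}$ (Section 4).
- For linear SVM, we prove that the price is exactly $\frac m{m-1}$. With unequal weights, $m$ repairs achieve $\frac{2^m-1}{2^m-2}$ (Section 5).
- For both models, we show that one repair has an unbounded price, as does averaging the models of any number of repairs. Two features and one missing value suffice for this (Sections 4.3 and 5.3).
- For logistic regression, we prove that the price of $m\ge3$ repairs is at most $\frac m{m-2}$ (Section 6).

Our upper bounds show that good repairs exist. We do not claim that random repairs achieve them, or that the best ACM can be found in polynomial time. All results are worst-case theorems, and we report no experiments.

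## 2 Background

### 2.1 Supervised Learning

A training set has examples $x_1,\dots,x_n\in\mathbb R^d$, which are the rows of $X$, and labels $y_1,\dots,y_n$. The training loss of a model $w\in\mathbb R^d$ is
$$L(w,X)=\frac\lambda2\|w\|^2+\sum_{i=1}^n\ell_i(w^Tx_i).$$

**Linear regression.** Here $\lambda=0$ and $\ell_i(t)=(t-y_i)^2$. We assume that every repair has full column rank. This covers ridge regression, whose penalty amounts to $d$ additional complete examples.

**Linear SVM.** Here $y_i=\pm1$, $\ell_i(t)=\max\{0,1-y_it\}$ and $\lambda=1/C>0$. This is the loss in [1] divided by $C$, which changes none of our ratios.

**Logistic regression.** Here $y_i=\pm1$, $\ell_i(t)=\ln(1+e^{-y_it})$ and $\lambda>0$.

### 2.2 Repairs and Approximately Certain Models

As in the treatment of ACMs in [1], labels are complete and each missing value ranges over its own bounded closed interval. The repairs of example $i$ therefore form a box $K_i$, which is a point if the example is complete. The set of repairs is $X^R=K_1\times\dots\times K_n$. The *midpoint repair* $X^{\mathrm{mid}}$ uses the center of every box. Let
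$$h(w,X)=L(w,X)-\min_{w'}L(w',X),\qquad g(w)=\max_{X\in X^R}h(w,X).$$
Then $w$ is an ACM with threshold $e$ exactly when $g(w)\le e$. The *best ACM* attains $e^*=\min_w g(w)$.

### 2.3 Two Standard Tools

**Kakutani's theorem [14].** A set-valued map from a closed ball of $\mathbb R^d$ to itself has a fixed point if its graph is closed and its values are nonempty and convex.

**Subgradients of a maximum [15, Section D.4.4].** Let $F(w,X)$ be jointly continuous and convex in $w\in\mathbb R^d$, and let $X$ range over a compact set. Then the subdifferential of $\max_XF(\cdot,X)$ at $w$ is the convex hull of the sets $\partial_wF(w,X)$ over the maximizers $X$.

## 3 Pooled Models

**Definition 3.1 (Pooled Model).** A model is *$m$-pooled* if it minimizes $\frac1m\sum_{k=1}^mL(w,X^k)$ for some repairs $X^1,\dots,X^m$. The *price* $\rho_m$ of a type of model is the infimum of the numbers $\rho$ such that every incomplete dataset has an $m$-pooled model $w$ with $g(w)\le\rho e^*$.

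**Definition's intuition.** An $m$-pooled model is what an ordinary training routine returns on $m$ stacked repairs, with each row weighted by $1/m$. The minimizer is unique under our assumptions. The price measures how much a user loses by being restricted to such models.

**Baseline.** Apply the rule for subgradients of a maximum to $g$, and then Carathéodory's theorem. This shows that the best ACM minimizes a weighted average of $d+1$ losses. The next example shows that, for general sets of repairs, about $d$ repairs are needed even for an approximation.

**Example.** Consider linear regression with one categorical missing value, encoded so that its example is one of the unit vectors of $\mathbb R^d$. Give this example the label $0$. Add $d$ complete examples, namely $\delta$ times each unit vector, with label $1$. The model $w=0$ has $g(0)\le d$. Fewer than $d$ repairs leave some category $j$ unused, so the pooled model has $w_j=1/\delta$ and $g(w)\ge\delta^{-2}-d$.

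Our bounds must therefore use the convexity of the boxes. Define the *gradient set* of example $i$ at $w$ as
$$S_i(w)=\{\xi x:\ x\in K_i,\ \xi\in\partial\ell_i(w^Tx)\}.$$
Write $S^{[m]}$ for the set of sums of $m$ elements of $S$. Examples are repaired independently, so $w$ is $m$-pooled if and only if
$$0\in m\lambda w+\sum_iS_i(w)^{[m]}.\tag{1}$$

Mixtures of arbitrarily many repairs produce the convex hull $\operatorname{conv}S_i(w)$, which can be larger than $\frac1mS_i(w)^{[m]}$ for every $m$. We will show that $\frac1mS_i(w)^{[m]}$ nevertheless contains a slightly shrunken copy of this hull.

**Definition 3.2 (Anchor).** Let $1\le j<m$. A *$(j,m)$-anchor* for example $i$ is a set-valued map $w\mapsto N_i(w)\subseteq S_i(w)$ with a closed graph and nonempty convex values such that
$$(m-j)z+jz'\in S_i(w)^{[m]}\quad\text{for all }z\in\operatorname{conv}S_i(w)\text{ and }z'\in N_i(w).$$

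**Lemma 3.3.** *Suppose that $\lambda>0$, that each $\ell_i$ is convex and Lipschitz, and that every example has a $(j,m)$-anchor. Then for every model $v$ there is an $m$-pooled model $w$ such that*
$$L(w,X)\le L(v,X)+\frac j{m-j}\,g(v)\quad\text{for all }X\in X^R.$$
*In particular, $g(w)\le\frac m{m-j}\,g(v)$.*

*Proof.* Let $D_i(w,x)=\ell_i(w^Tx)-\ell_i(v^Tx)$. Let $B_i(w)$ be the convex hull of the vectors $\xi x$, where $x$ maximizes $D_i(w,\cdot)$ over $K_i$ and $\xi\in\partial\ell_i(w^Tx)$. The sets $B_i(w)$ and $N_i(w)$ are bounded uniformly in $w$. Maximizers and subdifferentials have closed graphs, and by Carathéodory's theorem so does $B_i$. Kakutani's theorem therefore applies, on a large ball, to
$$w\mapsto-\frac1{m\lambda}\sum_i\big[(m-j)B_i(w)+jN_i(w)\big].$$
It gives a model $w$ and vectors $z_i\in B_i(w)$, $z_i'\in N_i(w)$ with
$$m\lambda w+\sum_i\big[(m-j)z_i+jz_i'\big]=0.\tag{2}$$
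By the anchor property and (1), $w$ is $m$-pooled.

Put $u=w-v$ and $\Delta(X)=L(w,X)-L(v,X)$. Convexity gives $\xi x^Tu\ge D_i(w,x)$ whenever $\xi\in\partial\ell_i(w^Tx)$. Hence
$$z_i^Tu\ge\max_{x\in K_i}D_i(w,x),\qquad z_i'^Tu\ge\min_{x\in K_i}D_i(w,x).$$
Also $w^Tu\ge\frac12(\|w\|^2-\|v\|^2)$. Since $X^R$ is a product, the inner product of (2) with $u$ gives
$$0\ge(m-j)\max_X\Delta(X)+j\min_X\Delta(X).$$
Finally, $-\Delta(X)\le h(v,X)\le g(v)$ for every repair $X$. ∎

## 4 Pooled Models for Linear Regression

### 4.1 Conditions for Having Pooled Models

Fix a model $w$ and an example with box $K$, center $c$ and label $y$. Write $r(x)=w^Tx-y$ and $s(x)=r(x)x$. Up to a factor of two, the gradient set is $S=s(K)$. We show that the gradient at the midpoint serves as an anchor, starting with two repairs.

**Lemma 4.1.** *If $z\in\operatorname{conv}S$, then $z+s(c)\in S^{[2]}$.*

*Proof.* Write $z=\mathbb E\,s(c+\delta)$ for a finitely supported random vector $\delta\in K-c$, and put $t=w^T\delta$. We have
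$$s(c+\delta)=s(c)+r(c)\delta+(w^T\delta)c+(w^T\delta)\delta.$$
It therefore suffices to find $\delta_1,\delta_2\in K-c$ with
$$\delta_1+\delta_2=\mathbb E\delta,\qquad (w^T\delta_1)\delta_1+(w^T\delta_2)\delta_2=\mathbb E[t\delta].\tag{3}$$

If $\mathbb Et^2=0$, take $\delta_1=\mathbb E\delta$ and $\delta_2=0$. Otherwise let
$$t_{1,2}=\tfrac12\Big(\mathbb Et\pm\sqrt{2\mathbb Et^2-(\mathbb Et)^2}\Big).$$
These numbers are distinct, and they satisfy $t_1+t_2=\mathbb Et$ and $t_1^2+t_2^2=\mathbb Et^2$. Define
$$\delta_1=\mathbb E\Big[\frac{t-t_2}{t_1-t_2}\,\delta\Big],\qquad\delta_2=\mathbb E\Big[\frac{t-t_1}{t_2-t_1}\,\delta\Big].$$
Direct substitution gives $w^T\delta_k=t_k$ and then (3). Moreover,
$$\mathbb E(t-t_2)^2=(t_1-t_2)^2-t_2^2\le(t_1-t_2)^2.$$
Thus the coefficient of $\delta$ in $\delta_1$ has mean absolute value at most one. Since $K-c$ is convex and symmetric, $\delta_1\in K-c$. The same argument applies to $\delta_2$. ∎

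The next lemma handles residues of constant sign. We state it for a general slope function $\psi$ so that we can reuse it in Section 6.

Let an affine function $r$ have range $[t^-,t^+]$ on $K$, with the endpoints attained at $x^-$ and $x^+$. Let $\psi$ be positive, continuous and nondecreasing on this range, and suppose that $\varphi=1/\psi$ is convex. For a subinterval $[a,b]$, define
$$\kappa(a,b)=\max_{0\le\theta\le1}\frac{(1-\theta)\varphi(a)+\theta\varphi(b)}{\varphi((1-\theta)a+\theta b)}-1.$$
Write $\kappa=\kappa(t^-,t^+)$, let $\theta$ attain this maximum, and put $x^\circ=(1-\theta)x^-+\theta x^+$. Finally, let $f(x)=\psi(r(x))x$.

**Lemma 4.2.** *Let $1\le j<m$. Suppose that $\sum_k\kappa(a_k,b_k)\le j\kappa$ for every finite family of subintervals with disjoint interiors. Then $(m-j)z+jf(x^\circ)\in f(K)^{[m]}$ for every $z\in\operatorname{conv}f(K)$.*

*Proof.* Write $z=\sum_l\mu_lf(q_l)$ as a convex combination with $q_l\in K$. Give $q_l$ the mass $(m-j)\mu_l\psi(r(q_l))$. Give $x^-$ and $x^+$ the additional masses $j(1-\theta)\psi(r(x^\circ))$ and $j\theta\psi(r(x^\circ))$.

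Lay these masses along an interval $[0,M]$ in order of decreasing $r$. This defines a step function $x:[0,M]\to K$ with
$$\int_0^Mx(\sigma)\,d\sigma=(m-j)z+jf(x^\circ),\qquad\int_0^M\varphi(r(x(\sigma)))\,d\sigma=m+j\kappa.\tag{4}$$
Let $\bar x$ be its average. Merging the two additional masses at $x^\circ$ does not change $\bar x$. Jensen's inequality for the merged masses gives
$$M\varphi(r(\bar x))\le(m-j)+j=m.\tag{5}$$

For $\eta\in[0,1]$, put $x_\eta(\sigma)=\eta x(\sigma)+(1-\eta)\bar x$, and extend it beyond $M$ by its last value. For an interval $I$, let $x_\eta(I)\in K$ be the average of $x_\eta$ over $I$, and let
$$p_\eta(I)=|I|\,\varphi(r(x_\eta(I))).$$
Both $r\circ x_\eta$ and $\varphi$ are nonincreasing. Hence $p_\eta([a,b])$ increases strictly from $0$ to $\infty$ as $b$ grows. It is also jointly continuous in $\eta$, $a$ and $b$. There are therefore unique points $0=\sigma_0<\dots<\sigma_m$, depending continuously on $\eta$, with $p_\eta([\sigma_{k-1},\sigma_k])=1$ for every $k$.

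For $\eta=0$, inequality (5) gives $\sigma_m=m/\varphi(r(\bar x))\ge M$.

For $\eta=1$, we claim that $\sigma_m\le M$. Suppose not. Intersect the $m$ intervals with $[0,M]$ and discard those of length zero. The remaining intervals $I_k$ satisfy $p_1(I_k)\le1$ and $\sum_kp_1(I_k)<m$. On the interior of $I_k$, the function $r\circ x$ takes values in an interval $[a_k,b_k]$, and these intervals have disjoint interiors. Bounding $\varphi$ by its chord on $[a_k,b_k]$ gives
$$\int_{I_k}\varphi(r(x(\sigma)))\,d\sigma\le(1+\kappa(a_k,b_k))\,p_1(I_k).$$
The sum of the right-hand sides is less than $m+j\kappa$, which contradicts (4).

By continuity, some $\eta$ has $\sigma_m=M$. For this $\eta$, let $x^k=x_\eta([\sigma_{k-1},\sigma_k])$. Then $\sigma_k-\sigma_{k-1}=\psi(r(x^k))$, so
$$\sum_{k=1}^mf(x^k)=\int_0^Mx_\eta=\int_0^Mx=(m-j)z+jf(x^\circ).\qquad∎$$

**Lemma 4.3.** *If $m\ge2$ and $z\in\operatorname{conv}S$, then $(m-1)z+s(c)\in S^{[m]}$.*

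*Proof.* **Case 1: $r$ has no zero in $K$.** After changing the sign of $r$ if necessary, we may assume that $r>0$. Use Lemma 4.2 with $\psi(t)=t$. The maximum defining $\kappa(a,b)$ is attained at $\theta=\frac12$, and equals the constant from Kantorovich's inequality:
$$\kappa(a,b)=\frac{(b-a)^2}{4ab}=\sinh^2\Big(\frac12\ln\frac ba\Big).$$
The function $\sinh^2$ is increasing and superadditive on $[0,\infty)$, so the hypothesis holds with $j=1$. By symmetry we may take $x^+=2c-x^-$, which gives $x^\circ=c$.

**Case 2: $r(x^0)=0$ for some $x^0\in K$.** Then $0\in S$. By Lemma 4.1, it suffices to write $(m-1)z$ as a sum of $m-2$ elements of $S$ and one element of $\operatorname{conv}S$.

Write $z=\mathbb E\,s(x)$, and let $R=\max\{r(x),0\}$. If $\mathbb ER>0$, put $q_+=\mathbb E[Rx]/\mathbb ER\in K$. Then
$$\mathbb E[Rx]=\frac{(\mathbb ER)^2}{\mathbb ER^2}\,s(q_+),$$
and the coefficient is at most $\Pr(r(x)>0)$ by Cauchy–Schwarz. Treat the negative residues in the same way. We obtain
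$$(m-1)z=P_+s(q_+)+P_-s(q_-),\qquad P_\pm\ge0,\qquad P_++P_-\le m-1,$$
where $r(q_+)>0>r(q_-)$, and a term is omitted if its sign does not occur.

Split $P_\pm=k_\pm+\gamma_\pm$ into integer and fractional parts. The integer parts supply $k_++k_-$ elements of $S$, and we can pad any sum with zeros. Three possibilities remain.

- If $\gamma_+=\gamma_-=0$, we are done.
- If $0<\gamma_++\gamma_-\le1$, then $k_++k_-\le m-2$, and $\gamma_+s(q_+)+\gamma_-s(q_-)\in\operatorname{conv}S$.
- If $\gamma_++\gamma_->1$, then $k_++k_-\le m-3$. We must split the remainder into one element of $S$ and one of $\operatorname{conv}S$.

In the last case, for $a\ge0$ we have
$$\gamma_\pm s(q_\pm)\pm ax^0=\gamma_\pm(a)\,s(q_\pm(a)),$$
where
$$q_\pm(a)=\frac{\gamma_\pm|r(q_\pm)|\,q_\pm+ax^0}{\gamma_\pm|r(q_\pm)|+a}\in K,\qquad\gamma_\pm(a)=\frac{(\gamma_\pm|r(q_\pm)|+a)^2}{\gamma_\pm r(q_\pm)^2}.$$
The two vectors sum to the remainder for every $a$. The coefficients $\gamma_\pm(a)$ start below one and increase continuously to infinity. Stop when the larger one reaches one. Then one vector lies in $S$, and the other lies in $[0,1]\cdot S\subseteq\operatorname{conv}S$. ∎

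### 4.2 Learning Pooled Models

**Theorem 4.4.** *For linear regression, every $m\ge2$ and every model $v$, there is an $m$-pooled model $w$ such that*
$$L(w,X)\le L(v,X)+\frac{h(v,X^{\mathrm{mid}})}{2(m-1)}\quad\text{for all }X\in X^R.$$
*Consequently, $\rho_m\le1+\frac1{2(m-1)}$.*

*Proof.* Let $w$ minimize the convex function
$$(m-1)\max_{X\in X^R}\big[L(w,X)-L(v,X)\big]+L(w,X^{\mathrm{mid}}).\tag{6}$$
A minimizer exists because (6) is at least $mL(w,X^{\mathrm{mid}})$ minus a constant. By the rule for subgradients of a maximum, there is a finitely supported distribution $\mu$ on the maximizing repairs with
$$(m-1)\,\mathbb E_\mu\nabla L(w,X)+\nabla L(w,X^{\mathrm{mid}})=0.\tag{7}$$
Apply Lemma 4.3 to each example. This turns (7) into (1), so $w$ is $m$-pooled.

Put $u=w-v$. By convexity, every $X$ in the support of $\mu$ satisfies
$$\nabla L(w,X)^Tu\ge\max_{X'}\big[L(w,X')-L(v,X')\big].$$
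Let $w^{\mathrm{mid}}$ be the model trained on $X^{\mathrm{mid}}$. Put $A=X^{\mathrm{mid}}(w-w^{\mathrm{mid}})$ and $B=X^{\mathrm{mid}}(v-w^{\mathrm{mid}})$. Then
$$\nabla L(w,X^{\mathrm{mid}})^Tu=2A^T(A-B)\ge-\tfrac12\|B\|^2=-\tfrac12h(v,X^{\mathrm{mid}}).$$
The inner product of (7) with $u$ now gives the stated inequality. To bound $\rho_m$, take $v$ to be the best ACM. ∎

The proof is also a procedure for converting a given ACM $v$ into repairs. One solves the convex program (6), whose inner maximum splits over examples, and then rounds each example with Lemma 4.3.

### 4.3 Limits of Pooling

**Theorem 4.5.** *For linear regression, the following hold already with two features and one missing value.*

1. *For every $\rho$ there is a dataset on which every convex combination $w$ of 1-pooled models has $g(w)>\rho e^*$. In particular, $\rho_1=\infty$.*
2. *For every $m\ge2$, $\rho_m\ge1+\frac1{4m(m-1)}$.*

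*Proof.* Let $0<\alpha\le1$ and $\Gamma\ge8$. The incomplete example is $(1,\tau)$ with $\tau\in[0,1]$ and label $1$. The complete examples are $(\sqrt\alpha,0)$ with label $0$ and $(0,\Gamma^{-2})$ with label $\Gamma^{-1}$. Thus
$$L(w,\tau)=(w_1+\tau w_2-1)^2+\alpha w_1^2+\Gamma^{-4}(w_2-\Gamma)^2.$$
Evaluating the loss of $(1,\alpha)/(1+\alpha)$ gives $e^*\le\frac\alpha{1+\alpha}+\Gamma^{-2}$. The minimum loss is $0$ at $\tau=1/\Gamma$ and at most $\Gamma^{-2}$ at $\tau=1$. Hence every $w$ satisfies
$$g(w)\ge\alpha w_1^2+\max\{(w_1+w_2/\Gamma-1)^2,\ (w_1+w_2-1)^2\}-\Gamma^{-2}.\tag{8}$$
A model pooled from $\tau_1,\dots,\tau_m$, with residues $r_k=w_1+\tau_kw_2-1$, satisfies
$$\alpha w_1=-\frac1m\sum_kr_k,\qquad\Gamma-w_2=\frac{\Gamma^4}m\sum_k\tau_kr_k.\tag{9}$$

**Part 1.** Let $m=1$. If $r_1\le0$, then $w_2\ge\Gamma$ and $w_1=1+r_1-\tau_1w_2\le1$. If $r_1>0$, then $w_1<0$ and $\tau_1w_2=1+r_1-w_1>0$. In both cases $w_1\le w_2/\Gamma$, and convex combinations inherit this inequality.

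If such a combination has $w_2\le\Gamma/4$, the first square inside the maximum in (8) is at least $\frac14$. Otherwise the two squared quantities differ by $w_2(1-1/\Gamma)>1$, so again the maximum is at least $\frac14$. Thus $g(w)\ge\frac14-\Gamma^{-2}$. Let $\alpha\to0$ and $\Gamma\to\infty$.

**Part 2.** Take $\alpha=(m-1)/m$. We show that every $m$-pooled model has $g(w)\ge\frac{1+\alpha}4-O(1/\Gamma)$. We may assume $g(w)\le1$. Then (8) bounds $w$ independently of $\Gamma$, so $w_2<\Gamma$ for large $\Gamma$. By (9), some $r_k$ is positive.

Let $R=\max\{|w_1-1|,|w_1+w_2-1|\}$, which bounds every $|r_k|$. The first equation in (9) gives $\alpha w_1\le\frac{m-1}mR$, so $R\ge\max\{w_1,1-w_1\}$. The function $\alpha w_1^2+\max\{w_1,1-w_1\}^2$ is minimized at $w_1=\frac12$. Therefore (8) gives
$$g(w)\ge\alpha w_1^2+R^2-O(1/\Gamma)\ge\frac{1+\alpha}4-O(1/\Gamma).$$
Letting $\Gamma\to\infty$ yields $\rho_m\ge\frac{(1+\alpha)^2}{4\alpha}=1+\frac1{4m(m-1)}$. ∎

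## 5 Pooled Models for SVM

Replacing each $x_i$ by $y_ix_i$ maps boxes to boxes, so we assume that all labels are $+1$. Let $A(t)$ be $\{1\}$ for $t<1$, $[0,1]$ for $t=1$, and $\{0\}$ for $t>1$. The subdifferential of the hinge loss at $t$ is $-A(t)$.

### 5.1 Conditions for Having Pooled Models

For SVM, we use as an anchor the repairs that lie closest to the margin.

**Lemma 5.1.** *Every example has a $(1,m)$-anchor for every $m\ge2$. The $m$ repairs that witness the anchor property can be chosen to take at most two distinct values.*

*Proof.* We work with $T(w)=-S(w)=\{\alpha x:x\in K,\ \alpha\in A(w^Tx)\}$. Let $[t^-,t^+]$ be the range of $w^Tx$ on $K$, and let $K^0(w)$ be the set of minimizers of $|w^Tx-1|$ on $K$. Define
$$-N(w)=A(t^-)\cdot K^0(w).$$
Both factors have closed graphs, so $N$ does too. The set $K^0(w)$ is nonempty and convex, and hence so is $N(w)$.

If $t^->1$, $t^-=1$ or $t^+<1$, then $T(w)$ equals $\{0\}$, $[0,1]\cdot K^0(w)$ or $K$, respectively. In each case $T(w)$ is convex and contains $-N(w)$. One repair, repeated $m$ times, then gives the anchor property.

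It remains to consider $t^-<1\le t^+$. Here $-N(w)=\{x\in K:w^Tx=1\}\subseteq T(w)$. Let $x^0$ be in this set. Every $z\in\operatorname{conv}T(w)$ has the form $p\bar x$ with $0\le p\le1$, $\bar x\in K$ and $w^T\bar x\le1$. Put $P=(m-1)p$ and $k=\lceil P\rceil\le m-1$. If $k>0$, let
$$x'=\frac{P\bar x+(k-P)x^0}k.$$
Then $x'\in K$ and $w^Tx'\le1$, and
$$(m-1)z+x^0=kx'+(1-k+P)\,x^0.$$
Use $k$ copies of $x'$ with coefficient $1$, one copy of $x^0$ with coefficient $1-k+P\in(0,1]$, and $m-1-k$ copies of $x^0$ with coefficient $0$. If $k=0$, the copies of $x'$ are absent. Each coefficient is allowed by $A$. ∎

### 5.2 Learning Pooled Models

**Theorem 5.2.** *For linear SVM, every $m\ge2$ and every model $v$, there is an $m$-pooled model $w$ such that*
$$L(w,X)\le L(v,X)+\frac{g(v)}{m-1}\quad\text{for all }X\in X^R.$$
*Consequently, $\rho_m\le\frac m{m-1}$.*

*Proof.* Combine Lemmas 3.3 and 5.1. ∎

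Thus, whenever an ACM with threshold $e$ exists, an ordinary SVM trained on two suitable repairs is an ACM with threshold $2e$. Unequal weights make the convergence exponential.

**Corollary 5.3.** *For every $m\ge2$ there are repairs $X^0,\dots,X^{m-1}$ such that the minimizer $w$ of $\sum_k2^kL(w,X^k)$ has $g(w)\le\frac{2^m-1}{2^m-2}\,e^*$.*

*Proof.* Apply Theorem 5.2 with $2^m-1$ repairs. By Lemma 5.1, example $i$ takes one value in $k_i$ of these repairs and a second value in the others. Let $X^k$ use the first value exactly when the $2^k$ digit of $k_i$ in binary is $1$. The two training objectives agree up to a constant factor. ∎

### 5.3 Limits of Pooling

**Theorem 5.4.** *For linear SVM, the following hold already with two features and one missing value.*

1. *For every $\rho$ there is a dataset on which every convex combination $w$ of 1-pooled models has $g(w)>\rho e^*$. In particular, $\rho_1=\infty$.*
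2. *For every $m\ge2$, $\rho_m=\frac m{m-1}$.*

*Proof.* Fix $m\ge1$ and an integer $N\ge4$. Put
$$M=mN^2,\qquad\beta=\frac{m-1}m+\frac1{mN},\qquad\gamma=1-\frac1N,\qquad\lambda=\frac1{2mNM}.$$

**The dataset.** All labels are $+1$. For feature $1$ let $(T,\sigma)=(M,\beta)$, and for feature $2$ let $(T,\sigma)=(N,\gamma)$. In both cases $\sigma T$ is an integer. For each feature $j$, add these complete examples, which are zero in the other feature:

- $2(T-1)$ examples with value $1/(T-1)$;
- $(2+\sigma)T$ examples with value $1/T$;
- two examples with value $-1$.

Their total loss is a convex function of $w_j$. Its slope is less than $-2$ below $T-1$, equals $-\sigma$ between $T-1$ and $T$, and equals $2$ above $T$.

The incomplete example is $(-\tau,-1)$ with $\tau\in[-1,1]$. Its loss $\max\{0,1+\tau w_1+w_2\}$ has slope at most one in absolute value in each coordinate. Since $\lambda M<1$, every model pooled from any number of repairs lies in
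$$Q=[M-1,M]\times[N-1,N].$$
Write points of $Q$ as $w=(M-a,N-b)$ with $a,b\in[0,1]$. On $Q$, the loss is a constant plus
$$\beta a+\gamma b+\max\{0,1+\tau w_1+w_2\}+\tfrac\lambda2\|w\|^2.$$
The last term varies by at most $\lambda(M+N)\le1/N$ over $Q$.

**A good ACM.** Let $v$ have $a=1-\beta$ and $b=0$. Fix $\tau$, and let $\alpha=1$ if $1+\tau v_1+v_2\ge0$ and $\alpha=0$ otherwise. If $\alpha=1$, then $\tau\ge-\frac{N+1}{M-1}\ge-\frac1{N-1}$. Hence $-\frac1{N-1}\le\alpha\tau\le1$ in both cases. For a point $w'\in Q$ with coordinates $(a',b')$, convexity of the hinge gives
$$L(v,\tau)-L(w',\tau)\le(\alpha\tau-\beta)\big(a'-(1-\beta)\big)+(\alpha-\gamma)b'+\frac1N.$$
The first term is at most $\beta(1-\beta)+\frac1{N-1}$, and the second is at most $\frac1N$. Every repair has its minimizer in $Q$, so
$$e^*\le\beta(1-\beta)+4/N.\tag{10}$$

**Every $m$-pooled model has $a=0$ or $b=1$.** Let $w$ be pooled from $\tau_1,\dots,\tau_m$. Let $\alpha_k\in[0,1]$ be the hinge coefficients of the incomplete example in the optimality condition.

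Suppose that $b<1$. The complete examples then contribute at least $-\gamma$ to the subgradient in $w_2$, so $\frac1m\sum_k\alpha_k\le\gamma<1$. Some $\alpha_k$ is therefore less than one. For this $k$ we have $1+\tau_kw_1+w_2\le0$, so $\tau_k<0$. It follows that $\frac1m\sum_k\alpha_k\tau_k\le\frac{m-1}m$.

If also $a>0$, the subgradient in $w_1$ is at most
$$\frac{m-1}m-\beta+\lambda M=-\frac1{2mN}<0,$$
which contradicts optimality.

**Such models have large excess loss.** At $\tau=1$ the hinge is positive throughout $Q$, and at $\tau=-1$ it vanishes throughout $Q$. Compare $(a,b)$ with $(1,b)$ in the first case and with $(0,0)$ in the second. This gives
$$h(w,1)\ge(1-\beta)(1-a)-\frac1N,\qquad h(w,-1)\ge\gamma b-\frac1N.\tag{11}$$
Hence every $m$-pooled model has $g(w)\ge1-\beta-2/N$. For $m\ge2$, divide by (10) and let $N\to\infty$ to obtain $\rho_m\ge\frac m{m-1}$. Together with Theorem 5.2, this proves Part 2.

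For Part 1, take $m=1$, so that $1-\beta=\gamma$ and $e^*\le5/N$. Every 1-pooled model lies in $Q$ and has $a\le b$, and the same holds for their convex combinations. Adding the inequalities in (11) gives $2g(w)\ge1-3/N$. Thus $g(w)\ge\frac{N-3}{10}e^*$, with $g(w)>0$, and $N$ is arbitrary. ∎

## 6 Pooled Models for Logistic Regression

Replace each $x_i$ by $-y_ix_i$, so that every loss is $\ell(t)=\ln(1+e^t)$. We use the notation of Lemma 4.2 with $r(x)=w^Tx$ and $\psi=\ell'$. The function $\varphi(t)=1+e^{-t}$ is strictly convex, and $S(w)=f(K)$.

**Lemma 6.1.** *Every example has a $(2,m)$-anchor for every $m\ge3$.*

*Proof.* We first check the hypothesis of Lemma 4.2 with $j=2$. It is trivial if $t^-=t^+$. Otherwise let $\chi$ be the chord of $\varphi$ over $[t^-,t^+]$, and put $H=\chi/\varphi$. Then $H\ge1$, $H$ equals $1$ at both endpoints, and its maximum is $1+\kappa$.

For $\nu>0$, the function $\chi-\nu\varphi$ is strictly concave. Hence the superlevel sets of $H$ are intervals, and its maximizer is unique. So $H$ rises and then falls, and its total variation is $2\kappa$.

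For a subinterval $[a,b]$, let $\nu=\min\{H(a),H(b)\}\ge1$. The chord of $\varphi$ over $[a,b]$ is at most $\chi/\nu$, because this holds at both endpoints. Therefore
$$\kappa(a,b)\le\frac{\max_{[a,b]}H}\nu-1\le\max_{[a,b]}H-\nu.$$
The right side is at most the variation of $H$ on $[a,b]$. Summing over subintervals proves the hypothesis.

Let $N(w)$ consist of the vectors $f(x^\circ)$ over all allowed choices of $x^-$, $x^+$ and $\theta$. Each of these is chosen as an optimizer of a jointly continuous function over a fixed compact set, so $N$ has a closed graph. If $t^-<t^+$, then $\theta$ is unique, and $N(w)$ is a scalar multiple of a convex combination of two faces of $K$. If $t^-=t^+$, then $N(w)$ is a scalar multiple of $K$. In both cases it is convex. Lemma 4.2 gives the anchor property. ∎

**Theorem 6.2.** *For logistic regression, every $m\ge3$ and every model $v$, there is an $m$-pooled model $w$ such that $L(w,X)\le L(v,X)+\frac{2g(v)}{m-2}$ for all repairs $X$. Consequently, $\rho_m\le\frac m{m-2}$.*

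*Proof.* Combine Lemmas 3.3 and 6.1. ∎

## 7 Related Work

**Learning Without Cleaning.** ACMs and the functions $g$ and $h$ are due to Zhen et al. [1]. Minimal repairs [2] count the examples that must be cleaned, whereas we count complete imputed copies of the dataset. Li [3] certifies the worst-case excess loss of a fixed ridge model and shows that interval endpoints can miss it. Our maxima range over all repairs. Zhu et al. [4] enclose the set of ridge models trained on single repairs. Theorem 4.5 shows that, for linear regression, the whole convex hull of such models can miss every good ACM. We know of no earlier bound on the price of pooling that is independent of the dimension.

**Multiple Imputation.** Rubin [5] shows that, under a probabilistic model, using $m$ imputations instead of infinitely many inflates variance by about $1+\gamma/m$, where $\gamma$ is the fraction of missing information. Our factors have a similar form, but they concern the worst repair and assume no missingness mechanism. Stacking [6] and fractionally weighted imputations [7] are established techniques. Le Morvan et al. [8] ask when imputation permits Bayes-optimal prediction, which is a different criterion from near-optimality on all repairs.

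**Minimax Regret.** For linear objectives with interval costs, the midpoint scenario gives a 2-approximation to the minimax regret [9]. The last step of Lemma 3.3 is a weighted form of that argument. Goerigk [10] constructs single representative scenarios for robust combinatorial problems. With linear objectives and interval costs, a mixture of scenarios is again a scenario. Training losses lack this property, and Theorems 4.5 and 5.4 show that no single scenario need be adequate for them.

**Convexification by Averaging.** The Shapley–Folkman lemma [11] and its refinements [12] bound how far a Minkowski average is from its convex hull. Approximate Carathéodory theorems [13] give dimension-free errors in a prescribed norm. Such errors are additive, and do not by themselves yield a multiple of $e^*$. Our anchors give exact identities between gradients, which is why our bounds involve no condition number.

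## 8 Conclusion

In this paper, we showed that the best approximately certain model can be arbitrarily better than every model trained on one repair, and than every average of such models. Stacking closes this gap at a rate independent of the dataset. For linear SVM, the price of $m$ repairs is exactly $m/(m-1)$. For linear and logistic regression, it is $1+O(1/m)$. We have not determined the exact price for the latter two models. For linear regression, $\rho_m-1$ lies between orders $m^{-2}$ and $m^{-1}$.
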